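\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tm}{\theta_{MN}}
\newcommand{\Cn}{C_{noise}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\sL}{\mathsf L}
\newcommand{\sG}{\mathsf G}
\newcommand{\sV}{\mathsf V}

\title{The Reach of Inflation: Sharp Conditions for Scaling Up the Minimum Norm Interpolator Beyond Gaussian Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

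\begin{document}
\maketitle

\begin{abstract}
\citet{Fre} showed that, for certain anisotropic Gaussian covariates, multiplying the minimum $\ell_2$ norm interpolator by a constant $c>1$ lowers its generalization error by a constant factor. In terms of an alignment parameter $q$ and two constants $C_1,\Cn$, that theorem requires $q<1/(216(C_1+\Cn))$. We determine its optimal form. The exact threshold is $\Cn q(1+C_1q)^2<1$, and we find the best possible improvement factor and an explicit $c$ that attains it. The hypotheses on the extreme eigenvalues and on $d/n$ are removed. The result holds for all centered log-concave covariates, and for linear images of independent coordinates with $2+\epsilon$ moments and bounded densities. It fails for a mixture of two Gaussians. For a larger class of distributions, which allows dependent coordinates and norms that do not concentrate, we give a necessary and sufficient condition for a bounded inflation to yield a multiplicative improvement. The proofs rest on an approximation of the first two moments of a random projection through a fixed point equation of Tyler type.
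\end{abstract}

\section{Introduction}
Consider $n$ independent observations from the linear model
\[
y=x^T\beta+\varepsilon,\qquad x\in\R^d,\quad \E[xx^T]=\Sigma,\quad \E[\varepsilon\mid x]=0,\quad d>n .
\]
The minimum norm interpolator and the generalization error of an estimator $\theta$ are
\[
\tm=\arg\min\{\|\theta\|:x_i^T\theta=y_i\ \forall i\le n\},\qquad G(\theta)=\E\big[(\theta-\beta)^T\Sigma(\theta-\beta)\big].
\]
\citet{Fre} says that the \emph{Inflation Property} holds if $G(c\tm)<G(\tm)$ for some $c>1$. To state the main theorem of that paper, choose units in which $\tr\Sigma=n$ and $\beta^T\Sigma\beta=1$, and let $\sigma^2$ be the noise level. Suppose that
\begin{equation}\label{eq:intro}
\beta^T\Sigma^2\beta=q,\qquad \beta^T\Sigma^3\beta\le C_1q^2,\qquad (1+\sigma^2)\tr(\Sigma^2)/n\le \Cn q^2
\end{equation}
for fixed $q,C_1,\Cn$. Suppose also that $x$ is Gaussian, $d/n\to\infty$, $\|\Sigma\|\le1/8$, the least eigenvalue of $\Sigma$ is not too small, and $q<1/(216(C_1+\Cn))$. Theorem 2.12 of \citet{Fre} then gives $G(c\tm)\le\alpha G(\tm)$ for some $c>1$ and all large $n$. Its proof takes $\alpha=1-1/(18(C_1+\Cn))$.

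This leaves the true range of $q$ and the true value of $\alpha$ undetermined. The same paper also asks how far the result extends beyond Gaussian covariates, since its proof uses Stein's lemma. We answer these questions. Two observations explain the answers.

\begin{itemize}
\item Multiplying one pair $(x_i,y_i)$ by a nonzero scalar does not change $\tm$. Its behavior should therefore be governed by a scatter matrix that depends only on the direction of $x$. The right one solves
\begin{equation}\label{eq:tyler}
S=I+n\,\E\left[\frac{xx^T}{x^TS^{-1}x}\right].
\end{equation}
\item If the denominator in \eqref{eq:tyler} concentrates, then $S\approx I+\Sigma/\kappa$ for a scalar $\kappa$, and the worst case under \eqref{eq:intro} can be computed exactly. If it does not concentrate, then $S$ need not commute with $\Sigma$. Signal can then leak between eigendirections with the wrong sign.
\end{itemize}

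Our main results are the following.
\begin{itemize}
\item Condition \eqref{eq:intro} guarantees a multiplicative improvement from inflation exactly when $\Cn q(1+C_1q)^2<1$. We obtain the optimal $\alpha$, with no further condition on the spectrum, for log-concave designs and for heavy-tailed designs built from independent coordinates. See Theorem \ref{thm:sharp}.
\item For general designs, under a $2+\epsilon$ moment condition and a small-ball condition, we approximate the function $c\mapsto G(c\tm)$ by means of \eqref{eq:tyler}. This gives a necessary and sufficient condition for multiplicative improvement with bounded $c$. See Theorems \ref{thm:risk} and \ref{thm:iff}.
\item The theorem of \citet{Fre} does not extend to all sub-Gaussian designs. For a mixture of two centered Gaussians that meets all its other hypotheses, the best multiplier is negative. We also show that two moments do not suffice in Theorem \ref{thm:risk}. See Proposition \ref{prop:counter}.
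\end{itemize}
We treat the multiplicative theorem only. The additive theorem and the data splitting estimator of \citet{Fre} are not studied here.

\subsection{Related Literature}
Directions of small variance regularize the interpolator implicitly \citep{BLLT,HMRT}. The effect can be strong enough to make the best ridge penalty negative \citep{KLS,WX,TB}. Scalar inflation is the correction studied by \citet{Fre}, which is the closest work to ours. More recently, \citet{RS} showed in a stylized single-spike model that good predictors in the span of the data may have to overshoot the labels. \citet{Zhao} showed in Gaussian head--tail models that negatively shifted gradient descent can beat every rescaling of $\tm$. \citet{LGH} fit spectral filters that may exceed one in the proportional regime. To our knowledge, the optimal constants under \eqref{eq:intro} were not known, even for Gaussian data.

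The scalar formula $\sG_0$ for the error of $\tm$ in Proposition \ref{prop:shell} is a known one. \citet{HMRT} prove it in the proportional regime for independent coordinates. \citet{CM} prove a dimension-free version under sub-Gaussian or convex concentration assumptions. \citet{DLLM} give the corresponding formula for the mean of a sub-Gaussian random projection. Deterministic equivalents under concentration of quadratic forms go back to \citet{BZ}, and mixtures of concentrated vectors are treated by \citet{LC}. Theorem \ref{thm:risk} assumes neither concentration of quadratic forms nor a mixture structure. It concerns the unpenalized estimator, in expectation and with relative error, which we need because $\sigma^2$ may diverge.

Equation \eqref{eq:tyler} is a population version of the regularized scatter estimator of \citet{Tyl}; see \citet{SBP}. We study it by the classical method of monotone concave operators \citep{Kra}. We also use the small-ball method of \citet{KM}, and the standard device of obtaining a second moment by deforming a resolvent, as in \citet{HMRT}, \citet{CM} and \citet{Lou}.

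\section{Results}
We first fix notation and describe the designs. We then state the sharp theorem, the characterization for general designs, and the counterexamples.

\subsection{Definitions and Notation}
All objects may depend on $n$, and limits are taken as $n\to\infty$. We write $\|u\|_F^2=u^TFu$ for a positive semidefinite matrix $F$, and $\preceq$ for the Loewner order. Matrix norms are operator norms.

\begin{definition}[Linear Regression Setup]
The pairs $(x_i,y_i)$ are independent copies of $(x,x^T\beta+\varepsilon)$, where $\Sigma=\E[xx^T]\succ0$, $\E[\varepsilon\mid x]=0$, and $\E[\varepsilon^2\mid x]$ is bounded by a number that may depend on $n$. We normalize so that
\[
\tr\Sigma=n,\qquad \beta^T\Sigma\beta=1 .
\]
The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d$, with orthonormal eigenvectors $v_i$. The matrix $X$ has rows $x_i^T$, so that $\tm=X^\dagger(X\beta+\vec\varepsilon)$. We set
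\[
V=\E\tr(X^{\dagger T}\Sigma X^\dagger),\quad \sigma^2=\frac{\E\|X^\dagger\vec\varepsilon\|_\Sigma^2}{V},\quad \nu=\frac{\tr\Sigma^2}{n},\quad c_{opt}=\arg\min_cG(c\tm).
\]
\end{definition}

The noise level $\sigma^2$ is the one used by \citet{Fre}. It equals $\E\varepsilon^2$ when the conditional variance is constant. That paper takes $\tr\Sigma=d$. Multiplying its $x$ by $\sqrt{n/d}$ and its $\beta$ by $\sqrt{d/n}$ gives our normalization and leaves $G(c\tm)$ unchanged.

\begin{assumption}[Regular Design]\label{as:reg}
There are constants $K\ge1$ and $p,k>2$ with $2/p+2/k<1$ such that, for all large $n$:
\begin{enumerate}
\item $\|u^Tx\|_{L^p}\le K\|u\|_\Sigma$ for every $u\in\R^d$.
\item $\|n/\dist(x,U)^2\|_{L^k}\le K$ for every subspace $U$ with $\dim U\le(1+1/K)n$.
\end{enumerate}
\end{assumption}

Part 2 says that a new sample is rarely close to a given subspace of dimension about $n$. Some condition of this kind is needed for $G(\tm)$ to be finite in the presence of noise.

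\begin{assumption}[Thin Shell]\label{as:shell}
Let $z_i=v_i^Tx/\sqrt{\lambda_i}$. There is a function $\zeta(m)\to0$, not depending on $n$, such that $\E|m^{-1}\sum_{i\le m}z_i^2-1|\le\zeta(m)$ for all $m\le d$.
\end{assumption}

\begin{example}[Standard Designs]\label{ex:std}
We call a sequence of designs \emph{standard} if it is of one of two types.
\begin{enumerate}
\item $x$ is centered and log-concave. This includes all centered Gaussians.
\item $x$ is a linear image of a vector with independent, centered, unit variance coordinates whose densities and $p$th moments are uniformly bounded, for a fixed $p>2$.
\end{enumerate}
\end{example}

Standard designs satisfy Assumption \ref{as:shell}. They satisfy Assumption \ref{as:reg} whenever $\sum_{i>(1+\epsilon)n}\lambda_i\ge\epsilon n$ for a fixed $\epsilon>0$. Both facts are proved in Proposition \ref{prop:std}.

\subsection{Sharp Multiplicative Improvement}

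\begin{assumption}[Alignment]\label{as:align}
For fixed $q>0$, $C_1\ge1$ and $\Cn\ge0$,
\[
\beta^T\Sigma^2\beta=q,\qquad \beta^T\Sigma^3\beta\le C_1q^2+o(1),\qquad (1+\sigma^2)\nu\le\Cn q^2+o(1).
\]
\end{assumption}

The bound $C_1\ge1$ is forced by Cauchy--Schwarz. Define
\begin{equation}\label{eq:const}
a=\frac{q}{1+C_1q},\quad M=C_1+\Cn(1+C_1q)^2,\quad c_*=\frac1{Ma},\quad \alpha_*=\frac{1-1/M}{1-2a+Ma^2}.
\end{equation}

\begin{theorem}[Sharp Multiplicative Improvement]\label{thm:sharp}~
\begin{enumerate}
\item Let the design be standard, or let it satisfy Assumptions \ref{as:reg} and \ref{as:shell}. Suppose that Assumption \ref{as:align} holds with
\begin{equation}\label{eq:thr}
\Cn\,q\,(1+C_1q)^2<1 .
\end{equation}
Then
\[
\liminf c_{opt}\ge c_*>1\qquad\text{and}\qquad\limsup\frac{G(c_*\tm)}{G(\tm)}\le\alpha_*<1 .
\]
\item For every $q>0$, $C_1\ge1$ and $\Cn\ge0$, there are Gaussian problems satisfying Assumption \ref{as:align}, with $d/n\to\infty$ and $\lambda_1=C_1q$, for which
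\[
c_{opt}\to c_*\qquad\text{and}\qquad \frac{G(c_{opt}\tm)}{G(\tm)}\to\alpha_* .
\]
\end{enumerate}
\end{theorem}

Part 2 shows that neither $c_*$ nor $\alpha_*$ can be improved. It also shows that \eqref{eq:thr} is the exact threshold. If its left side exceeds one, then $c_*<1$ and the Inflation Property fails in the example. If it equals one, then $\alpha_*=1$.

On the range $q<1/(216(C_1+\Cn))$ of \citet{Fre}, we have
\[
1-\alpha_*\ge\frac{(1-Ma)^2}{M}\ge\frac{0.98}{C_1+\Cn},
\]
in place of $1/(18(C_1+\Cn))$. For $C_1=\Cn=1$, the admissible range grows from $q<1/432$ to $q<0.465\ldots$, and as $q\to0$ the factor $35/36$ becomes $1/2$. If $(1+\sigma^2)\nu\to0$, we may take $\Cn=0$, and then there is no restriction on $q$ at all.

\subsection{Characterizing $c_{opt}$ for General Designs}\label{sec:general}
We now drop Assumptions \ref{as:shell} and \ref{as:align}. Put
\[
G_1=G(\tm),\qquad L=\E[\beta^T\Sigma(\beta-\tm)],\qquad \Delta=L-G_1,\qquad B=\E\|\tm\|_\Sigma^2 .
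\]
Then $B=1-2L+G_1$, and
\begin{equation}\label{eq:quad}
G((1+t)\tm)=G_1-2t\Delta+t^2B,\qquad c_{opt}=1+\frac{\Delta}{B}=\frac{1-L}{B}.
\end{equation}
So $L$ and $G_1$ determine the error of every multiple of $\tm$. Given a solution $S\succ0$ of \eqref{eq:tyler}, define
\[
Q=S^{-1},\qquad \tau=x^TQx,\qquad T(F)=n\,\E\left[\frac{x^TQFQx}{\tau^2}\,xx^T\right],\qquad Z=\sum_{j\ge0}T^j(\Sigma),
\]
\[
\sL=\beta^T\Sigma Q\beta,\qquad \sV=n\,\E\frac{\|Qx\|_Z^2}{\tau^2},\qquad \sG=\|Q\beta\|_Z^2+\sigma^2\sV .
\]
Each expectation here is over a single sample.

\begin{theorem}[Error of the Inflated Interpolator]\label{thm:risk}
Under Assumption \ref{as:reg}, there are $C,\gamma,n_0>0$, depending only on $K,p,k$, such that the following holds for $n\ge n_0$. Equation \eqref{eq:tyler} has a unique positive definite solution, the series for $Z$ converges, and
\[
|G_1-\sG|\le Cn^{-\gamma}\,\sG,\qquad |L-\sL|\le Cn^{-\gamma}\sqrt{\sG}.
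\]
\end{theorem}

The constants do not depend on $d$, $\beta$, $\sigma^2$ or the extreme eigenvalues of $\Sigma$.

\begin{theorem}[Necessary and Sufficient Condition]\label{thm:iff}
Under Assumption \ref{as:reg}, let $\mathcal I=(\sL-\sG)/\sqrt{\sG}$. The following are equivalent.
\begin{enumerate}
\item There is a bounded sequence $c_n>1$ with $\limsup G(c_n\tm)/G(\tm)<1$.
\item $\liminf\mathcal I>0$.
\end{enumerate}
If they hold and $\mathsf B=1-2\sL+\sG$ is bounded away from zero, then
\[
c_{opt}=\frac{1-\sL}{\mathsf B}+o(1),\qquad \frac{G(c_{opt}\tm)}{G(\tm)}=1-\frac{\mathcal I^2}{\mathsf B}+o(1).
\]
\end{theorem}

Under the thin shell assumption the criterion depends only on $(\Sigma,\beta,\sigma^2)$. Let $\kappa>0$ be determined by $\sum_i\pi_i=n$, where $\pi_i=\lambda_i/(\lambda_i+\kappa)$. Put $w_i=\lambda_i(v_i^T\beta)^2$ and
\[
\varrho=\frac1n\sum_i\pi_i^2,\qquad \sL_0=\sum_iw_i(1-\pi_i),\qquad \sG_0=\frac{\sum_iw_i(1-\pi_i)^2+\varrho\sigma^2}{1-\varrho}.
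\]

\begin{proposition}\label{prop:shell}
Under Assumptions \ref{as:reg} and \ref{as:shell}, $G_1/\sG_0\to1$ and $|L-\sL_0|=o(\sqrt{\sG_0})$. Consequently Theorem \ref{thm:iff} holds with $(\sL_0,\sG_0)$ in place of $(\sL,\sG)$, and the numerator of the criterion is given by
\begin{equation}\label{eq:crit}
(1-\varrho)(\sL_0-\sG_0)=\sum_iw_i(1-\pi_i)(\pi_i-\varrho)-\varrho\sigma^2 .
\end{equation}
\end{proposition}

Thus signal in a direction favors inflation when its fitted fraction $\pi_i$ exceeds $\varrho$.

\subsection{Necessity of the Distributional Assumptions}

\begin{proposition}\label{prop:counter}~
\begin{enumerate}
\item For every $q>0$ there are noiseless problems, with $x$ an equal mixture of two centered Gaussian vectors, that satisfy Assumption \ref{as:reg} and Assumption \ref{as:align} with $C_1=10$, $\Cn=0$, but have $c_{opt}<0$ for all large $n$. In them $d=n^2$, $\lambda_1=10q$ and $\lambda_2=\dots=\lambda_d$.
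\item There are noiseless problems satisfying Assumption \ref{as:reg}.2 for every fixed $k$, and Assumption \ref{as:reg}.1 with $p=2$, for which the conclusion of Theorem \ref{thm:risk} fails.
\end{enumerate}
\end{proposition}

By Theorem \ref{thm:sharp}, Gaussian covariates with the same $(\Sigma,\beta)$ as in part 1 gain a constant factor from inflation. So the covariance alone does not decide the Inflation Property, even among uniformly sub-Gaussian designs.

\section{Proof Sketch}
This section is informal, and the proofs do not depend on it. Let $P_m$ be the orthogonal projection onto $\{x_1,\dots,x_m\}^\perp$, and let $x$ be a new sample. Exchangeability gives
\[
I-\E P_n=n\,\E\left[\frac{xx^TP_{n-1}}{x^TP_{n-1}x}\right].
\]
The usual next step is to show that the denominator concentrates with respect to $x$. That is false under Assumption \ref{as:reg}. However, for each \emph{fixed} $x$ it concentrates with respect to the other samples. Replacing it by $x^T(\E P_{n-1})x$ shows that $(\E P_{n-1})^{-1}$ nearly solves \eqref{eq:tyler}. A stability estimate then gives $\E P_{n-1}\approx Q$.

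For the second moment we apply this result to the covariates $(I+s\Sigma)^{-1/2}x$. In the original coordinates, this replaces $P=P_{n-1}$ by $P-sP\Sigma P+O(s^2)$ and $S$ by $S+sZ+O(s^2)$. Comparing the first order terms gives $\E[P\Sigma P]\approx QZQ$, with no need for additional moments.

Theorem \ref{thm:sharp} then reduces to an extremal problem for \eqref{eq:crit}. The key inequalities are $\varrho\le1-\kappa\le\nu$. The worst case puts a fraction $1/C_1$ of the signal on one eigenvalue $C_1q$, and the rest on vanishing eigenvalues.

\section{Proofs}
We say that a design satisfies the \emph{basic conditions} if $\Sigma\succ0$, $\tr\Sigma\le n$, Assumption \ref{as:reg}.1 holds, and Assumption \ref{as:reg}.2 holds for $\dim U\le n$. They imply that $x_1,\dots,x_n$ are almost surely linearly independent. Everything up to and including Proposition \ref{prop:first} uses only the basic conditions.

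Constants $C,\gamma>0$ depend only on $K,p,k$ and may change from line to line. We write $\eta$ for any quantity $Cn^{-\gamma}$, and take $n$ large in terms of $K,p,k$. Fix $\ell\ge2$ with $2/p+2/k+1/\ell\le1$, and let $r=\ell/(\ell-1)\in(1,2]$. The notation $F=(1\pm\epsilon)F'$ means $(1-\epsilon)F'\preceq F\preceq(1+\epsilon)F'$. With $P_m$ the projection onto $\{x_1,\dots,x_m\}^\perp$, and $x$ independent of $x_1,\dots,x_{n-1}$, put
\[
P=P_{n-1},\qquad \bar P=\E P,\qquad D=x^TPx,\qquad N=I+\Sigma,\qquad \phi(u)^2=\E\|Pu\|_\Sigma^2 .
\]

\subsection{Results from Linear Algebra}
Gram--Schmidt gives
\begin{equation}\label{eq:gs}
P_{m-1}-P_m=\frac{P_{m-1}x_mx_m^TP_{m-1}}{x_m^TP_{m-1}x_m}.
\end{equation}
Let $P_{(i)}$ project onto $\{x_j:j\ne i\}^\perp$, and let $D_i=x_i^TP_{(i)}x_i$. The vector $P_{(i)}x_i/D_i$ lies in the row space of $X$ and has inner product $\mathbf 1\{i=j\}$ with $x_j$. It is therefore the $i$th column of $X^\dagger$, and its norm is $D_i^{-1/2}$. Since $I-P_n=X^TX^{\dagger T}$, exchangeability gives
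\begin{equation}\label{eq:loo}
I-\E P_n=n\,\E\frac{xx^TP}{D},\qquad V=n\,\E\frac{\|Px\|_\Sigma^2}{D^2}.
\end{equation}

\begin{lemma}\label{lem:res}
Let $S_1,S_2\succ0$, $S_1\succeq\Sigma/h$ and $-\epsilon\Sigma\preceq S_1-S_2\preceq\epsilon\Sigma$. Then $\|(S_1^{-1}-S_2^{-1})u\|_\Sigma\le h\epsilon\|S_2^{-1}u\|_\Sigma$ for all $u$.
\end{lemma}
\begin{proof}
Write $S_1^{-1}-S_2^{-1}=S_1^{-1}(S_2-S_1)S_2^{-1}$. Then use $\|\Sigma^{1/2}S_1^{-1}\Sigma^{1/2}\|\le h$ and $\|\Sigma^{-1/2}(S_2-S_1)\Sigma^{-1/2}\|\le\epsilon$.
\end{proof}

For $F\succ0$ let $\cH(F)=n\E[xx^T/(x^TF^{-1}x)]$. The integrand is at most $F$, so $\cH$ is finite and continuous. The identity
\begin{equation}\label{eq:var}
1/(x^TF^{-1}x)=\min\{u^TFu:u^Tx=1\}
\end{equation}
shows that $\cH$ is monotone, positively homogeneous and superadditive in the Loewner order.

\begin{lemma}[Comparison]\label{lem:comp}
Let $J,S_1,S_2\succ0$, with $S_1\preceq J+\cH(S_1)$ and $J+\cH(S_2)\preceq S_2$. Then $S_1\preceq S_2$. In particular, \eqref{eq:tyler} has at most one positive definite solution.
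\end{lemma}
\begin{proof}
Let $t>0$ be maximal with $tS_1\preceq S_2$. If $t<1$, then $S_2\succeq J+t\cH(S_1)\succeq tS_1+(1-t)J$, which contradicts maximality.
\end{proof}

\subsection{Results from Probability Theory}
We use symmetrization, the contraction principle and the bounded differences inequality in their usual forms. We use the Efron--Stein inequality in the form $\operatorname{Var}f\le\sum_i\E(f-f_i)^2$, where $f_i$ does not depend on the $i$th of the independent variables. See \citet{BLM} for all four.

\begin{lemma}\label{lem:mom}
Let $P'$ be a fixed orthogonal projection whose kernel has dimension at most $n$. For fixed $u,v$ and $F\succeq0$,
\begin{equation}\label{eq:holder}
\left\|\frac{n\,(u^Tx)(v^Tx)}{x^TP'x}\right\|_{L^r}\le K^3\|u\|_\Sigma\|v\|_\Sigma,\qquad
\left\|\frac{n^2\,x^TFx}{(x^TP'x)^2}\right\|_{L^r}\le K^4\tr(F\Sigma).
\end{equation}
There is $c_0=c_0(K,p)>0$ such that $\P(|u^Tx|\ge\|u\|_\Sigma/2)\ge2c_0$ for all $u$. Moreover,
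\begin{equation}\label{eq:lower}
\E\big[(n/\|x\|^2)^j\,xx^T\big]\succeq\Sigma/C\qquad(j=1,2).
\end{equation}
\end{lemma}
\begin{proof}
Diagonalizing $F$ and using Minkowski's inequality gives $\|x^TFx\|_{L^{p/2}}\le K^2\tr(F\Sigma)$. Both parts of \eqref{eq:holder} now follow from H\"older's inequality. If $\|u\|_\Sigma=1$, then
\[
3/4\le\E[(u^Tx)^2\mathbf 1\{|u^Tx|\ge1/2\}]\le K^2\,\P(|u^Tx|\ge1/2)^{1-2/p},
\]
which defines $c_0$. Markov's inequality gives $\P(\|x\|^2>n/c_0)\le c_0$. Hence, with probability at least $c_0$, both $|u^Tx|\ge1/2$ and $n/\|x\|^2\ge c_0$. This proves \eqref{eq:lower}.
\end{proof}

\subsection{Preparatory Results}
Write $\Psi(F)=I+\cH(F)$.

\begin{proposition}[Stability]\label{prop:stab}
Suppose $0\prec S_0\preceq bN$ and $\Psi(S_0)=(1\pm\epsilon)S_0$, where $b\ge1$ and $\epsilon\le1/(Cb)$. Then \eqref{eq:tyler} has a solution $S=(1\pm Cb\epsilon)S_0$.
\end{proposition}
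\begin{proof}
Let $\Phi=\Psi\circ\Psi$. For $t>0$ we have $\Psi(tF)=t\Psi(F)+(1-t)I$. With monotonicity, this gives $(1-\epsilon)^2S_0\preceq\Phi(S_0)\preceq(1+\epsilon)^2S_0$, so $\Phi(S_0)=(1\pm3\epsilon)S_0$. With superadditivity, it gives
\begin{equation}\label{eq:conc}
\Phi(tF)\succeq t\Phi(F)+(1-t)\Psi(I)\qquad(0<t<1).
\end{equation}
By \eqref{eq:lower}, $\Psi(I)\succeq N/C\succeq gS_0$ with $g=1/(Cb)$. Let $h=6\epsilon/g$, which we may assume is at most $1/2$. Apply \eqref{eq:conc} with $(t,F)=(1-h,S_0)$ and with $(t,F)=((1+h)^{-1},(1+h)S_0)$:
\begin{align*}
\Phi((1-h)S_0)&\succeq[(1-h)(1-3\epsilon)+hg]S_0\succeq(1-h)S_0,\\
\Phi((1+h)S_0)&\preceq[(1+h)(1+3\epsilon)-hg]S_0\preceq(1+h)S_0 .
\end{align*}
So the iterates of $\Phi$ from $(1-h)S_0$ increase to a fixed point $S=(1\pm h)S_0$. By \eqref{eq:conc}, the argument of Lemma \ref{lem:comp} applies to $\Phi$ and shows that its positive definite fixed point is unique. As $\Psi(S)$ is also fixed by $\Phi$, we get $\Psi(S)=S$.
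\end{proof}

\begin{proposition}[A Priori Bounds]\label{prop:apriori}
Let $\omega=\|P_{n-2}NP_{n-2}\|\in[1,n+1]$. There is an event $\cE$, determined by $x_1,\dots,x_{n-2}$, with $\P(\cE^c)\le e^{-n/C}$ and $\omega\le C$ on $\cE$. In particular, each fixed moment of $\omega$ is bounded. For all $u$ and $m\ge n-2$,
\begin{gather}
P_m\preceq\omega N^{-1},\qquad \|P_mu\|_\Sigma^2\le\omega\|P_mu\|^2,\label{eq:omega}\\
\E[\mathbf 1_{\cE^c}\|Pu\|_\Sigma^2]\le Ce^{-n/C}\|u\|_\Sigma^2,\qquad \phi(u)\le C\|u\|_\Sigma,\label{eq:phi}\\
N^{-1}/C\preceq\bar P\preceq CN^{-1}.\label{eq:pbar}
\end{gather}
\end{proposition}
\begin{proof}
Let $n'=n-2$, $\psi(t)=\min(|t|,1)$ and $\mathcal U=\{u:\|u\|_\Sigma=1,\ \|u\|\le c_0/12\}$. By Lemma \ref{lem:mom}, $\E\psi(u^Tx)\ge c_0$ on $\mathcal U$. If $\mathcal U$ is nonempty, symmetrization and contraction give
\[
\E\sup_{u\in\mathcal U}\Big(\E\psi(u^Tx)-\frac1{n'}\sum_{i\le n'}\psi(u^Tx_i)\Big)\le\frac{c_0}{6}\sqrt{\frac{\tr\Sigma}{n'}}\le\frac{c_0}4 .
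\]
By bounded differences, there is an event $\cE$ of probability at least $1-e^{-n/C}$ on which $\sum_{i\le n'}|u^Tx_i|\ge c_0n'/2$ for all $u\in\mathcal U$. By homogeneity, on $\cE$,
\begin{equation}\label{eq:sb}
\|u\|_\Sigma^2\le C\Big(\|u\|^2+\frac1n\sum_{i\le n'}(u^Tx_i)^2\Big)\quad\text{for all }u\in\R^d.
\end{equation}
Restricting to the range of $P_{n-2}$ gives $\omega\le C$ on $\cE$. The ranges of the $P_m$ decrease and $\omega=\|N^{1/2}P_{n-2}N^{1/2}\|$, which gives \eqref{eq:omega}.

Next, since $\|\Sigma\|\le n$,
\[
\|(I-P)u\|_\Sigma\le\sqrt n\,\|X^\dagger Xu\|\le\sqrt n\sum_i|u^Tx_i|D_i^{-1/2}.
\]
By \eqref{eq:holder}, the right side has $L^{2r}$ norm at most $Cn\|u\|_\Sigma$. As $r>1$, H\"older's inequality gives the first part of \eqref{eq:phi}. On $\cE$, apply \eqref{eq:sb} to $(I-P)u$, whose inner product with $x_i$ is $u^Tx_i$ for $i<n$. Then \eqref{eq:loo} and \eqref{eq:holder} give
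\[
\phi(u)^2\le C\big(\|u\|_\Sigma^2+u^T(I-\E P_n)u\big)\le C\big(\|u\|_\Sigma^2+\|u\|_\Sigma\,\phi(u)\big).
\]
This proves the second part of \eqref{eq:phi}.

The upper bound in \eqref{eq:pbar} follows from \eqref{eq:omega}. For the lower bound, \eqref{eq:loo}, \eqref{eq:holder} and \eqref{eq:omega} give
\[
v^Tu\le\|v\|\,\E\|P_nu\|+K^3\|v\|_\Sigma\,\E\big[\omega^{1/2}\|Pu\|\big]\le C\|v\|_N(u^T\bar Pu)^{1/2}.
\]
Take $v=N^{-1}u$.
\end{proof}

\begin{proposition}\label{prop:es}
$\|D/(x^T\bar Px)-1\|_{L^{2\ell}}\le\eta$.
\end{proposition}
\begin{proof}
Fix $u$ with $u^TN^{-1}u=1$, and let $Y=u^T(P_{n-2}-P_{n-1})u$. By \eqref{eq:omega}, $0\le Y\le\omega$ and $\|P_{n-2}u\|_\Sigma^2\le\omega^2$. By \eqref{eq:gs} and \eqref{eq:holder},
\[
\E[Y^2\mid x_1,\dots,x_{n-2}]\le\omega^{2-r}(K^3\omega^2/n)^r .
\]
The Efron--Stein inequality gives $\operatorname{Var}(u^TPu)\le n\E Y^2\le Cn^{1-r}$. Let $\delta=D/(x^T\bar Px)-1$. Conditioning on $x$ and using \eqref{eq:pbar}, we get $\E\delta^2\le Cn^{1-r}$. Also $|\delta|\le C\omega$. Hence $\E|\delta|^{2\ell}\le(\E\delta^2)^{1/2}(\E(C\omega)^{4\ell-2})^{1/2}\le\eta$.
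\end{proof}

\begin{proposition}[First Moment]\label{prop:first}
Equation \eqref{eq:tyler} has a unique solution $S\succ0$. With $H=S-I$,
\begin{gather}
\Sigma/C\preceq H\preceq C\Sigma,\qquad\|n/\tau\|_{L^k}\le C,\qquad\|D/\tau-1\|_{L^{2\ell}}\le\eta,\label{eq:H}\\
|v^T(\bar P-Q)u|\le\eta\,\|Qv\|_\Sigma\,\phi(u)\quad\text{for all }u,v.\label{eq:first}
\end{gather}
\end{proposition}
\begin{proof}
Let $F\succ0$ be any fixed matrix for which $\delta=D/(x^TF^{-1}x)-1$ satisfies $\|\delta\|_{L^\ell}\le\eta$. Since $1/(x^TF^{-1}x)-1/D=\delta/D$, \eqref{eq:loo} gives
\[
I-\Psi(F)\bar P=(\E P_n-\bar P)-n\,\E[\delta\,xx^TP/D].
\]
By \eqref{eq:gs}, \eqref{eq:holder} and \eqref{eq:phi},
\[
|v^T(\E P_n-\bar P)u|\le K^3\phi(v)\phi(u)/n\le C\|v\|_\Sigma\phi(u)/n .
\]
For the other term, apply H\"older's inequality in $x$ with exponents $r,\ell$, and then Cauchy--Schwarz in the remaining samples. As $\ell\ge2$, its bilinear form is at most $K^3\|v\|_\Sigma\phi(u)\|\delta\|_{L^\ell}$ in absolute value. Thus
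\begin{equation}\label{eq:approx}
|v^T(I-\Psi(F)\bar P)u|\le\eta\|v\|_\Sigma\,\phi(u).
\end{equation}

By Proposition \ref{prop:es}, we may take $F=S_0:=\bar P^{-1}$. Put $u=S_0v$. By \eqref{eq:omega} and \eqref{eq:pbar}, both $\phi(u)^2$ and $\|v\|_\Sigma^2$ are at most $Cv^TS_0v$. Hence $\Psi(S_0)=(1\pm\eta)S_0$, and also $S_0\preceq CN$. Proposition \ref{prop:stab} and Lemma \ref{lem:comp} give a unique solution $S=(1\pm\eta)S_0$.

It follows that $\tau=(1\pm\eta)x^T\bar Px$ for every $x$, which gives the last bound in \eqref{eq:H}. Jensen's inequality gives $\|n/(x^T\bar Px)\|_{L^k}\le\|n/D\|_{L^k}\le K$, and so the middle bound. Then $H\preceq C\Sigma$ by H\"older's inequality, while $H\succeq\cH(I)\succeq\Sigma/C$ by \eqref{eq:lower}. Finally, use \eqref{eq:approx} with $F=S$ and with $Qv$ in place of $v$ to obtain \eqref{eq:first}.
\end{proof}

From now on Assumption \ref{as:reg} is in force. Lemma \ref{lem:res} with $S_1=I\succeq\Sigma/n$ and $S_2=S$ gives $\|u\|_\Sigma\le Cn\|Qu\|_\Sigma$. So \eqref{eq:phi} improves to
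\begin{equation}\label{eq:bad}
\E[\mathbf 1_{\cE^c}\|Pu\|_\Sigma^2]\le Ce^{-n/C}\|Qu\|_\Sigma^2 .
\end{equation}

\begin{proposition}[Second Moment]\label{prop:second}
The series for $Z$ converges, $\Sigma\preceq Z\preceq C\Sigma$, and $\E[P\Sigma P]=(1\pm\eta)QZQ$.
\end{proposition}
\begin{proof}
\emph{Step 1: the series.} The linear map $T$ preserves the Loewner order, and $T(S)=H=S-I$. Hence $T^j(I)=T^j(S)-T^{j+1}(S)$, and telescoping gives $\sum_{j\ge1}T^j(I)\preceq H$. Since $\tau^2\le\|x\|^2\|Qx\|^2$, we have $T(I)\succeq\cH(I)\succeq\Sigma/C$. So the series converges, $\Sigma\preceq Z\preceq CH\preceq C\Sigma$, and $Z=\Sigma+T(Z)$.

\emph{Step 2: a deformed design.} Let $0<s\le1/K$, $J=I+s\Sigma$ and $\tilde x=J^{-1/2}x$. The span $U_s$ of the $v_i$ with $\lambda_i>1/s$ has dimension at most $sn\le n/K$. For every subspace $U$,
\[
\dist(\tilde x,U)^2\ge\tfrac12\dist(x,J^{1/2}U+U_s)^2 .
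\]
So $\tilde x$ satisfies the basic conditions with $2K$ in place of $K$. Let $\tilde P,\tilde S$ be the corresponding objects. Put
\[
R=J^{-1/2}\tilde PJ^{-1/2},\qquad S_s=J^{1/2}\tilde SJ^{1/2},\qquad Q_s=S_s^{-1},\qquad W=P\Sigma P .
\]
Then $S_s=J+\cH(S_s)$. If the columns of $O$ form an orthonormal basis of the range of $P$, then the columns of $J^{1/2}O$ span the range of $\tilde P$. Therefore $R=O(O^TJO)^{-1}O^T=P(I+sW)^{-1}$, and
\begin{equation}\label{eq:R}
P-R=sW(I+sW)^{-1},\qquad R\Sigma R=W(I+sW)^{-2}\preceq W .
\end{equation}
Apply \eqref{eq:first} to $\tilde x$, with both vectors equal to $J^{-1/2}u$. This gives
\begin{equation}\label{eq:firsts}
|u^T(\E R-Q_s)u|\le\eta\|Q_su\|_\Sigma(\E\|Ru\|_\Sigma^2)^{1/2}\le\eta\|Q_su\|_\Sigma\,\phi(u),
\end{equation}
with $\eta$ independent of $s$.

\emph{Step 3: the deformed fixed point.} Since $Z\preceq CS$, for $t\ge0$ we have
\begin{equation}\label{eq:inv}
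\frac{t}{1+Ct}\,QZQ\preceq Q-(S+tZ)^{-1}\preceq t\,QZQ .
\end{equation}
We also have
\[
H+\frac t{1+Ct}T(Z)\preceq\cH(S+tZ)\preceq H+tT(Z).
\]
Here the lower bound follows from \eqref{eq:inv} and $1/(\tau-h)\ge1/\tau+h/\tau^2$ for $h<\tau$. The upper bound follows by taking $u=Qx/\tau$ in \eqref{eq:var}. As $T(Z)=Z-\Sigma\preceq C\Sigma$, we obtain
\[
(s-t-Ct^2)\Sigma\preceq J+\cH(S+tZ)-(S+tZ)\preceq(s-t)\Sigma .
\]
For $s$ below a small constant, Lemma \ref{lem:comp} therefore gives $S+(s-Cs^2)Z\preceq S_s\preceq S+sZ$. By \eqref{eq:inv} and Lemma \ref{lem:res},
\begin{equation}\label{eq:der}
(Q-Q_s)/s=(1\pm Cs)QZQ,\qquad\|Q_su\|_\Sigma\le C\|Qu\|_\Sigma .
\end{equation}

\emph{Step 4: comparison.} On $\cE$ we have $\|W\|\le C$. Hence \eqref{eq:R} and \eqref{eq:bad} give
\[
|\phi(u)^2-u^T(\bar P-\E R)u/s|\le Cs\,\phi(u)^2+\eta\|Qu\|_\Sigma^2 .
\]
Combining this with \eqref{eq:first}, \eqref{eq:firsts} and \eqref{eq:der},
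\[
\big|\phi(u)^2-\|Qu\|_Z^2\big|\le C(s+\eta/s)\big(\phi(u)^2+\|Qu\|_Z^2\big).
\]
Choose $s=\sqrt\eta$.
\end{proof}

\subsection{Main Results}
We prove the results of Section \ref{sec:general} first, since Theorem \ref{thm:sharp} depends on them.

\begin{proof}[Proof of Theorem \ref{thm:risk}]
Existence, uniqueness and convergence were proved above. Since $\beta-\tm=P_n\beta-X^\dagger\vec\varepsilon$ and the noise is conditionally centered,
\[
L=\beta^T\Sigma\,\E[P_n]\beta,\qquad G_1=\E\|P_n\beta\|_\Sigma^2+\sigma^2V .
\]
By \eqref{eq:gs}, \eqref{eq:holder}, \eqref{eq:omega}, \eqref{eq:bad} and Proposition \ref{prop:second},
\[
\E\|(P-P_n)\beta\|_\Sigma^2\le\frac{K^3}n\E\big[\omega\|P\beta\|_\Sigma^2\big]\le\frac Cn\|Q\beta\|_Z^2 .
\]
Hence $\E\|P_n\beta\|_\Sigma^2=(1\pm\eta)\|Q\beta\|_Z^2$. Also $\|Q\Sigma\beta\|_\Sigma\le\|\Sigma^{1/2}Q\Sigma^{1/2}\|\le C$. So the last display and \eqref{eq:first}, with $v=\Sigma\beta$ and $u=\beta$, give $|L-\sL|\le\eta\|Q\beta\|_Z\le\eta\sqrt{\sG}$.

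It remains to show that $V=(1\pm\eta)\sV$. Conditioning on $x$, Proposition \ref{prop:second} gives
\[
V':=n\,\E[\|Px\|_\Sigma^2/\tau^2]=(1\pm\eta)\sV .
\]
With $\delta=D/\tau-1$ we have $\tau^{-2}-D^{-2}=\delta(2+\delta)D^{-2}$. By \eqref{eq:omega}, $\Sigma^{1/2}P\Sigma^{1/2}\preceq\omega\Sigma N^{-1}$, so $\tr(P\Sigma P\Sigma)\le\omega^2\tr(\Sigma^2N^{-2})$. Now use \eqref{eq:loo}, the second part of \eqref{eq:holder} conditionally on $P$, and \eqref{eq:H}:
\[
|V-V'|\le\frac Cn\tr(\Sigma^2N^{-2})\,(\E\omega^4)^{1/2}\,\|\delta(2+\delta)\|_{L^\ell}\le\frac\eta n\tr(\Sigma^2N^{-2}).
\]
On the other hand, $Z\succeq\Sigma$, $\tau\le\|x\|^2$, \eqref{eq:lower} and $Q\succeq N^{-1}/C$ give
\[
\sV\ge\frac{\tr(Q\Sigma Q\Sigma)}{Cn}\ge\frac{\tr(\Sigma^2N^{-2})}{Cn}.
\]
Thus $|V-V'|\le\eta\sV$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
By Cauchy--Schwarz, $|L|\le\sqrt{G_1}$ and $|\sL|\le\sqrt{\sG}$. If either $\Delta/\sqrt{G_1}$ or $\mathcal I$ is positive, then $G_1<1$ or $\sG<1$, and Theorem \ref{thm:risk} shows that the two differ by $o(1)$. So statement 2 is equivalent to $\liminf\Delta/\sqrt{G_1}>0$.

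Suppose $\Delta\ge\epsilon\sqrt{G_1}$. Then $0<\Delta<L<1$ and $B=1-L-\Delta<1$. Taking $t=\Delta$ in \eqref{eq:quad} gives $G((1+t)\tm)\le G_1-\Delta^2\le(1-\epsilon^2)G_1$.

Conversely, suppose $2t\Delta-t^2B\ge\epsilon G_1$ with $0<t\le t_0$. Then $\Delta\ge\epsilon G_1/(2t_0)$ and $\Delta^2\ge\epsilon G_1B$. The triangle inequality gives $\sqrt{G_1}+\sqrt B\ge\|\beta\|_\Sigma=1$. Hence $\Delta/\sqrt{G_1}\ge\min\{\epsilon/(4t_0),\sqrt\epsilon/2\}$.

The final formulas follow from \eqref{eq:quad}, whose minimum is $G_1-\Delta^2/B$.
\end{proof}

\begin{lemma}\label{lem:kappa}
We have $\varrho\le1-\kappa\le\nu$. Under Assumption \ref{as:reg}, also $\kappa\ge1/K$.
\end{lemma}
\begin{proof}
Let $\Lambda$ take the value $\lambda_i$ with probability $\lambda_i/n$. Then $\E\Lambda=\nu$ and $\E(\Lambda+\kappa)^{-1}=1$. Jensen's inequality gives $1\ge1/(\nu+\kappa)$ and
\[
\varrho=\E\frac{\Lambda}{(\Lambda+\kappa)^2}=1-\kappa\,\E\frac1{(\Lambda+\kappa)^2}\le1-\kappa .
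\]
Next,
\[
\frac{\sum_{i>n}\lambda_i}{\lambda_n+\kappa}\le\sum_{i>n}\pi_i=\sum_{i\le n}(1-\pi_i)\le\frac{n\kappa}{\lambda_n+\kappa}.
\]
Finally, $\sum_{i>n}\lambda_i=\E\dist(x,\operatorname{span}(v_1,\dots,v_n))^2\ge n/K$, by Assumption \ref{as:reg}.2 and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:shell}]
Let $1\ge a_1\ge\dots\ge a_d\ge0$ with $\sum_i a_i\le n$, and let $m(t)=\#\{i:a_i>t\}$. For each $\epsilon>0$, Assumption \ref{as:shell} gives $\E|\sum_{i\le m}(z_i^2-1)|\le\epsilon m+C_\epsilon$ for all $m$. Hence
\begin{equation}\label{eq:lln}
\E\Big|\sum_ia_i(z_i^2-1)\Big|\le\int_0^1\E\Big|\sum_{i\le m(t)}(z_i^2-1)\Big|\,dt\le\epsilon n+C_\epsilon ,
\end{equation}
so the left side is $o(n)$. Let $p'=p/(p-2)$, the exponent conjugate to $p/2$. Note that $2p'<k$.

Put $S_0=I+\Sigma/\kappa$, $Q_0=S_0^{-1}$ and $\tau_0=x^TQ_0x=\kappa\sum_i\pi_iz_i^2$. By Lemma \ref{lem:kappa}, $N\preceq S_0\preceq KN$, so $\tau_0\ge\tau/C$. Thus $Y=n\kappa/\tau_0$ is bounded in $L^k$. It tends to $1$ in probability by \eqref{eq:lln}, and hence in $L^{2p'}$. H\"older's inequality gives
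\[
\cH(S_0)=\kappa^{-1}\E[Yxx^T]=(1\pm o(1))\Sigma/\kappa .
\]
By Proposition \ref{prop:stab}, $S=(1\pm o(1))S_0$. By monotonicity and homogeneity, $H=\cH(S)=(1\pm o(1))\Sigma/\kappa$. Lemma \ref{lem:res} now gives
\begin{equation}\label{eq:QQ}
\|(Q-Q_0)u\|_\Sigma\le o(1)\|Q_0u\|_\Sigma\quad\text{uniformly in }u .
\end{equation}

Let $f=n\|Qx\|_\Sigma^2/\tau^2$ and $g=n^{-1}\sum_i\pi_i^2z_i^2$. By \eqref{eq:QQ}, $f=(1+o(1))gY^2$ uniformly in $x$. By \eqref{eq:lln}, $f-\varrho\to0$ in probability. As $f\le Cn/\tau$, the convergence also holds in $L^{p'}$. Therefore $T(\Sigma)=\E[fxx^T]$ lies between $(\varrho-o(1))\Sigma$ and $(\varrho+o(1))\Sigma$. Applying $\sum_jT^j$ to $\Sigma-T(\Sigma)$ gives
\[
(1-\varrho-o(1))Z\preceq\Sigma\preceq(1-\varrho+o(1))Z .
\]
Since $Z\preceq C\Sigma$, we conclude that $1-\varrho\ge1/C$ and $Z=(1\pm o(1))\Sigma/(1-\varrho)$.

Finally, $\E g=\varrho$, $\|g\|_{L^{p/2}}\le K^2\varrho$, and $Y^2\to1$ in $L^{p'}$. So $\E f=(1+o(1))\varrho$, even if $\varrho\to0$, and $\sV=(1+o(1))\varrho/(1-\varrho)$. We have $\|Q_0\beta\|_\Sigma^2=\sum_iw_i(1-\pi_i)^2$ and $\beta^T\Sigma Q_0\beta=\sL_0$. The two approximations now follow from \eqref{eq:QQ} and Theorem \ref{thm:risk}. Together with $|\sL_0|\le\sqrt{\sG_0}$, they are all that the proof of Theorem \ref{thm:iff} uses. Identity \eqref{eq:crit} follows by expanding the definitions.
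\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Put $b=C_1q$. From \eqref{eq:const},
\begin{equation}\label{eq:alg}
1-Ma=\frac1{1+b}-\frac{\Cn q^2}{a},\qquad 1-\alpha_*=\frac{(1-Ma)^2/M}{1-2a+Ma^2},
\end{equation}
and $1-2a+Ma^2\ge(1-a)^2>0$. So \eqref{eq:thr} is equivalent to $Ma<1$, and it implies $c_*>1$ and $\alpha_*<1$.

\emph{Part 1.} Condition \eqref{eq:thr} gives $\Cn q^2<q/(1+q)^2\le1/4$. Hence $\nu\le1/4$ for large $n$, and Cauchy--Schwarz gives $\sum_{i\le2n}\lambda_i\le n\sqrt{2\nu}\le3n/4$. By Proposition \ref{prop:std} below, a standard design therefore satisfies Assumptions \ref{as:reg} and \ref{as:shell}. So Proposition \ref{prop:shell} applies in either case.

Let $A_0=1-\sL_0=\sum_iw_i\pi_i$ and $\Delta_0=\sL_0-\sG_0$. The right side of \eqref{eq:crit} is decreasing in $\varrho$. By Lemma \ref{lem:kappa}, we may bound it below by replacing $\varrho$ with $1-\kappa$:
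\begin{align*}
(1-\varrho)\Delta_0&\ge\sum_iw_i\pi_i\big[(1-\pi_i)+(1-\kappa)\big]-(1-\kappa)(1+\sigma^2)\\
&\ge\sum_i\frac{w_i\pi_i}{1+\lambda_i}-\nu(1+\sigma^2).
\end{align*}
The second line uses $1-\pi_i\ge\kappa/(1+\lambda_i)$ and $1-\kappa\ge(1-\kappa)/(1+\lambda_i)$.

Now let $\Lambda$ take the value $\lambda_i$ with probability $w_i\lambda_i/q$. Then $\E\Lambda=\beta^T\Sigma^3\beta/q\le b+o(1)$. By Jensen's inequality and $\kappa\le1$,
\[
A_0=q\,\E\frac1{\Lambda+\kappa}\ge a-o(1).
\]
Two decreasing functions of $\Lambda$ have nonnegative covariance, so
\[
\sum_i\frac{w_i\pi_i}{1+\lambda_i}=q\,\E\frac1{(\Lambda+\kappa)(\Lambda+1)}\ge A_0\,\E\frac1{\Lambda+1}\ge\frac{A_0}{1+b}-o(1).
\]
With \eqref{eq:alg}, these bounds give
\[
(1-\varrho)\Delta_0\ge\frac{A_0}{1+b}-\Cn q^2-o(1)\ge(1-Ma)A_0-o(1).
\]
In particular, $\Delta_0>0$ and $\sG_0<1$ for large $n$. Writing $A=1-L$, Proposition \ref{prop:shell} now yields
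\[
A\ge a-o(1),\qquad\Delta\ge(1-Ma)A-o(1),\qquad B=A-\Delta\le MaA+o(1).
\]
So $c_{opt}=A/B\ge c_*-o(1)$. Let $t=c_*-1=(1-Ma)/(Ma)$. Then $tB\le\Delta+o(1)$, and \eqref{eq:quad} gives
\[
G_1-G(c_*\tm)\ge t\Delta-o(1)\ge(1-Ma)^2/M-o(1).
\]
Also $G_1=1-A-\Delta\le1-2a+Ma^2+o(1)$. Dividing and using \eqref{eq:alg} proves part 1.

\emph{Part 2.} Take Gaussian covariates with $d=\lceil n^{3/2}\rceil$, $\lambda_1=b$, and all other eigenvalues equal to $\lambda=(n-b)/(d-1)$. Choose $\beta$ with $w_1b+(1-w_1)\lambda=q$. This is possible for large $n$ because $b\ge q$. Then $w_1\to1/C_1$ and $\beta^T\Sigma^3\beta\le bq=C_1q^2$. Take independent noise of variance $\sigma^2=\max\{\Cn q^2/\nu-1,0\}$.

Here $\nu\sim n^{-1/2}$, so Assumption \ref{as:align} holds. Lemma \ref{lem:kappa} gives $\kappa\to1$, and then $\varrho/\nu\to1$ because the first eigenvalue contributes only $O(1/n)$ to each. By Propositions \ref{prop:std} and \ref{prop:shell},
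\[
1-L\to a,\qquad G_1\to1-2a+C_1a^2+\Cn q^2=1-2a+Ma^2 .
\]
Hence $B\to Ma^2$, $c_{opt}\to c_*$, and $G(c_{opt}\tm)=1-(1-L)^2/B\to1-1/M$.
\end{proof}

\subsection{Miscellaneous}

\begin{proposition}\label{prop:std}
Standard designs satisfy Assumption \ref{as:shell}. If $\sum_{i>(1+\epsilon)n}\lambda_i\ge\epsilon n$ for a fixed $\epsilon>0$, they also satisfy Assumption \ref{as:reg}.
\end{proposition}
\begin{proof}
Let $z\in\R^m$ be any linear image of $x$ with identity covariance. We use three facts, each uniform over such images:
\begin{enumerate}
\item[(a)] For $m=1$, $\|z\|_{L^p}$ is bounded.
\item[(b)] For each fixed $m$, the density of $z$ is bounded.
\item[(c)] $\E\big|\|z\|^2/m-1\big|\to0$ as $m\to\infty$.
\end{enumerate}
In the log-concave case, $z$ is isotropic and log-concave. Fact (a) holds for every fixed $p$ by Borell's lemma, and (b) is contained in \citet[Theorem 5.14]{LV}. The thin shell theorem of \citet{Kla} states that $\|z\|/\sqrt m\to1$ in probability, uniformly over isotropic log-concave laws. This gives (c), since $\E|\|z\|^2/m-1|=2\E(1-\|z\|^2/m)_+$.

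In the second case, $z=Oh$, where $h$ has the independent coordinates and $O$ has orthonormal rows. Fact (a) follows from Rosenthal's inequality. If the coordinate densities are at most $K_0$, then the density of $z$ is at most $(CK_0)^m$ with $C$ universal \citep[Theorem 1.1]{RV}, which is (b). For (c), let $F=O^TO$, a projection of rank $m$. The off-diagonal part of $h^TFh$ is centered, with variance at most $2m$. For $t=\min(p/2,2)>1$, the von Bahr--Esseen inequality gives
\[
\E\Big|\sum_iF_{ii}(h_i^2-1)\Big|^t\le2\sum_iF_{ii}^t\,\E|h_i^2-1|^t=O(m).
\]
This proves (c).

Facts (a) and (c) give Assumptions \ref{as:reg}.1 and \ref{as:shell}. Fix $k$ with $2/p+2/k<1$ and an integer $m>2k$. Let $\dim U\le(1+\epsilon/2)n$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the compression of $\Sigma$ to $U^\perp$. Interlacing gives $\mu_i\ge\lambda_{i+\dim U}$. Standardize the coordinates of $x$ along the corresponding eigenvectors, and group them into consecutive blocks $z^{(1)},z^{(2)},\dots$ of size $m$, discarding an incomplete last block. For large $n$,
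\[
\dist(x,U)^2\ge\sum_j\mu_{jm}\|z^{(j)}\|^2,\qquad\sum_j\mu_{jm}\ge\frac1m\sum_{i\ge m}\mu_i\ge\frac{\epsilon n}m .
\]
By (b) and $m>2k$, the moments $\E\|z^{(j)}\|^{-2k}$ are uniformly bounded. Convexity of $t\mapsto t^{-k}$ then gives $\E\dist(x,U)^{-2k}=O(n^{-k})$, uniformly in $U$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Let $\xi$ be a uniform random sign, independent of the independent standard normal variables $g_1,g_2,\dots$.

\emph{Part 1.} Put $b=10q$, $d=n^2$, $\lambda=(n-b)/(d-1)$ and
\[
x=\Big(\sqrt b\,g_1,\ \sqrt\lambda\,\xi g_1,\ \sqrt{\lambda(1+\xi/2)}\,(g_3,\dots,g_d)\Big).
\]
Then $\Sigma=\operatorname{diag}(b,\lambda,\dots,\lambda)$ and $\tr\Sigma^2=O(1)$. Given $\xi$, the vector $x$ is Gaussian with covariance at most $2\Sigma$, so Assumption \ref{as:reg}.1 holds. If $\dim U\le2n$, then $\dist(x,U+\operatorname{span}(e_1,e_2))^2$ stochastically dominates $(\lambda/2)\chi^2_{d-2-2n}$. This gives Assumption \ref{as:reg}.2.

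Choose $\beta$ so that $u:=\Sigma^{1/2}\beta=(\sqrt w,\sqrt{1-w},0,\dots,0)$, where $wb+(1-w)\lambda=q$. Then Assumption \ref{as:align} holds with $C_1=10$ and $\Cn=0$, and $(u_1,u_2)\to(1,3)/\sqrt{10}$.

Since $0\preceq I-Q\preceq H\preceq C\Sigma$, we have $\E|\|x\|^2-\tau|=O(1)$. Hence $\tau/n-(1+\xi/2)\to0$ in probability. By \eqref{eq:H}, the matrix $\Omega=\Sigma^{-1/2}H\Sigma^{-1/2}$ has bounded norm, and uniform integrability gives
\[
\Omega_{11}=\E[g_1^2n/\tau]\to\E\frac1{1+\xi/2}=\frac43,\qquad
\Omega_{12}=\E[\xi g_1^2n/\tau]\to\E\frac\xi{1+\xi/2}=-\frac23 .
\]
Let $\vartheta=\Sigma^{1/2}(I-Q)\beta$. The identity $I-Q=HQ$ gives $\vartheta=\Sigma\Omega(u-\vartheta)$. By Proposition \ref{prop:second} and \eqref{eq:phi}, $\|u-\vartheta\|^2\le\sG\le C$. So the coordinates of $\vartheta$ after the first have total norm $O(\lambda)$, and
\[
\vartheta_1=b\big(\tfrac43(u_1-\vartheta_1)-\tfrac23u_2\big)+o(1).
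\]
Solving for $\vartheta_1$ and applying Theorem \ref{thm:risk},
\[
1-L=u^T\vartheta+o(1)\to-\frac b{15+20b}<0 .
\]
By \eqref{eq:quad}, $c_{opt}<0$ for large $n$.

\emph{Part 2.} Let $\iota$ be independent and uniform on $\{1,\dots,n\}$, and let $g=(g_1,\dots,g_m)$ with $m\ge4n$. Take
\[
x=\sqrt{n/2}\,(\xi e_\iota,\ g/\sqrt m)\in\R^n\oplus\R^m,\qquad\beta=\sqrt{2/n}\,(\mathbf 1_n,0).
\]
Assumption \ref{as:reg}.2 follows as in part 1, by adding $\R^n$ to $U$. Also $G_1\le\lambda_1\|\beta\|^2=1$.

Fix $n$ and let $m\to\infty$. The Gram matrix of the $n$ sampled copies of $g/\sqrt m$ tends to $I_n$ in probability. So the upper left block of $P_n$ tends to $\operatorname{diag}(1/(1+n_j))$, where $n_j$ counts the samples with $\iota=j$. By bounded convergence, $L\to\E[1/(1+n_1)]$. As $n\to\infty$, $n_1$ converges in law to a Poisson variable of mean one, and this limit tends to $1-e^{-1}=0.632\ldots$.

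Suppose that \eqref{eq:tyler} has a solution. By uniqueness it shares the symmetries of $x$, so $Q=tI_n\oplus t'I_m$ with $t,t'\in(0,1]$. Since $\tr(I-Q)=\tr(HQ)=n$, we have $t'\to1$ as $m\to\infty$. The upper left block of \eqref{eq:tyler} then reads $1/t=1+1/(1+t)+o(1)$. Hence $\sL=t\to(\sqrt5-1)/2=0.618\ldots$.

If $m$ grows fast enough with $n$, then $L-\sL$ stays away from zero while $G_1\le1$. The two bounds of Theorem \ref{thm:risk} therefore cannot both hold.
\end{proof}

\end{document}
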